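\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Worst-Case Number of Attractors of the Canonical Primal-Dual Method for Quadratic Least Squares Problems}
\author{Claude}
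\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On quadratic least squares problems in $\R^n$, the canonical primal-dual method of Wu, Li and Gao has $2^{\Theta(n^2)}$ attractors in the worst case, when its two perturbation parameters tend to zero at comparable rates. For small parameters, the lower bound is attained on the strongly convex function $\frac12\|x\|^2+\frac12(\|x\|^2-\eps x_1^2)^2$, for every $0<\eps<1$, by a suitable decomposition of this function into squares. An initial condition drawn uniformly from a certain cube then never leads to the solution, and no limit has probability above $2^{-\Omega(n^2)}$. The restriction $\eps>0$ is necessary: for $\eps=0$ and small parameters, the method converges to the solution for every decomposition and every initial condition.
\end{abstract}

\noindent\textbf{Subject Class:} 49N15, 90C22, 90C26\newline
\noindent\textbf{Keywords:} Global optimization, canonical duality theory, quadratic perturbation, spurious attractors.

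\section{Problems and motivations}

We consider the least squares problem
\begin{equation}
(\mathcal P):\;\;\min\Big\{P(x)=\tfrac12\|q(x)\|^2\;\Big|\;x\in\R^n\Big\},\qquad
q_i(x)=\tfrac12\la x,A_ix\ra-\la \mathbf b_i,x\ra-d_i, \label{P}
\end{equation}
where $A_1,\dots,A_m$ belong to the space $\Sym^n$ of real symmetric matrices. In canonical duality theory \cite{Gao}, writing $P$ as a convex function of a quadratic mapping is called a canonical transformation. In this paper, a \emph{canonical transformation of $P$} always means a mapping $q$ as in (\ref{P}). One function $P$ usually has many of them \cite{CLR}.

Wu, Li and Gao \cite{WLG} proposed to solve such problems by a sequence of quadratically perturbed canonical dual problems, each of which is a semi-definite program (SDP). Their convergence theorem concerns a saddle point of a relaxation, and such a point need not solve $(\mathcal P)$. Their experiments suggest more. Random initial conditions find all solutions of a small example, and about $80\%$ of their random tests end at a solution. It is natural to ask how many stable wrong limits the method can have, and whether good properties of $P$ exclude them.

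The method has two parameter sequences, on which we make the following assumption.

\begin{assumption}\label{A}
For some $\theta_0\in(0,1)$ and $\bar\rho>0$, we have $\theta_0\rho_k\le\mu_k<\rho_k\le\bar\rho$ for all $k$, and $\rho_k\to0$.
\end{assumption}

The choice $\rho_k=1/k$, $\mu_k=0.1\rho_k$ of \cite{WLG} is of this kind. We prove that the largest number of attractors is then $2^{\Theta(n^2)}$. For comparison, a quartic has at most $3^n$ non-degenerate critical points. For small $\bar\rho$, the lower bound is attained by a canonical transformation of
\begin{equation}
P_\eps(x)=\tfrac12\|x\|^2+\tfrac12\big(\|x\|^2-\eps x_1^2\big)^2 \label{Pe}
\end{equation}
for any $\eps\in(0,1)$. This function is strongly convex and $P_\eps(0)=0$, so Assumptions (A1)--(A3) of \cite{WLG} hold. All the wrong limits are created by the method. The function $P_0$ is invariant under rotations, a property called \emph{objectivity} in \cite{Gao} and not required in \cite{WLG}. For $P_0$ and $\mu_k\le1$, we prove that every canonical transformation leads to the solution.

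Individual failures of related methods are known. Z\u alinescu \cite{Zal} gave a constrained example on which perturbation does not repair canonical duality. Spurious local minima of low-rank factorizations of SDPs were constructed in \cite{BBJN,OSV}. For the sequential penalized SDP method of \cite{MKLA}, guarantees are available near the feasible set. The scale $2^{\Theta(n^2)}$ occurs in the algebraic degree of SDP \cite{NRS,FS}, but a degree counts complex solutions and gives no lower bound on stable limits. We know of no earlier super-exponential lower bound on the number of attractors of a sequential SDP method.

Our construction uses two classical ideas. The first is Strassen's degeneration \cite{Str} of a $K\times K$ matrix product into $\Omega(K^2)$ independent scalar products. The second is Moreau's decomposition \cite{Mor} of the squared norm into a primal and a dual envelope. Our upper bound is a B\'ezout count, as in \cite{FS}.

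Section 2 gives a primal form of the method. Section 3 constructs canonical transformations of $P_\eps$ with a prescribed relaxation. Section 4 proves the upper bound and treats the cases $\eps=0$ and $\eps>0$. The lower bound is derived in Section 5, and Section 6 discusses its scope.

\section{Canonical duality theory}

The total complementary function of $(\mathcal P)$ and the relaxed dual feasible space are
\[
\Xi(x,\vs)=\la\vs,q(x)\ra-\tfrac12\|\vs\|^2,\qquad
\cS_\mu^+=\{\vs\in\R^m\mid G(\vs)+\mu I\succeq0\},
\]
where $G(\vs)=\sum_i\vs_iA_i$. Problem $(\mathcal{SP})$ of \cite{WLG} is to find a saddle point of $\Xi$ on $\R^n\times\cS_0^+$.

\begin{algorithm}[Wu, Li and Gao \cite{WLG}]\label{alg}
Given $x_k$ and $0<\mu_k<\rho_k$, let $\vs_{k+1}$ maximize
\[
\min_x\Big\{\Xi(x,\vs)+\frac{\rho_k}2\|x-x_k\|^2\Big\}
\]
over $\vs\in\cS_{\mu_k}^+$. Let $x_{k+1}$ be the inner minimizer at $\vs=\vs_{k+1}$.
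\end{algorithm}

We assume exact steps, omit the stopping test, and write $x_{k+1}=T_{\rho_k,\mu_k}(x_k)$. A nonempty compact set $B$ is a \emph{trap} for $T_{\rho,\mu}$ if $T_{\rho,\mu}(B)\subset\operatorname{int}B$. A point $\bar x$ is an \emph{attractor} if it has a neighborhood $B$ that is a trap for every step, and $x_k\to\bar x$ for all $x_0\in B$. The traps of distinct attractors are disjoint.

For a polynomial $f$ of degree at most two, let $f[x,X]$ be obtained by replacing each $x_ax_b$ by $X_{ab}$. With $\cA(Z)=(\frac12\la A_i,Z\ra)_{i\le m}$, we have $q[x,xx^T+Z]=q(x)+\cA(Z)$. The next statement is a routine use of duality.

\begin{proposition}\label{primal}
Let $0<\mu<\rho$ and $z\in\R^n$. The problem
\begin{equation}
\min_{X\succeq xx^T}\Big\{\tfrac12\|q[x,X]\|^2+\frac\mu2(\tr X-\|x\|^2)+\frac\rho2\|x-z\|^2\Big\} \label{step}
\end{equation}
has a minimizer $(x,X)$. Every minimizer satisfies $x=T_{\rho,\mu}(z)$, and the dual iterate is $\vs=q[x,X]$.
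\end{proposition}
Proof. In the variables $x$ and $Z=X-xx^T\succeq0$, the objective is coercive. At a minimizer, $\vs=q(x)+\cA(Z)$ satisfies
\[
\nabla_x\Xi(x,\vs)+\rho(x-z)=0,\qquad G(\vs)+\mu I\succeq0,\qquad\la G(\vs)+\mu I,Z\ra=0.
\]
Thus $x$ minimizes the strictly convex function $\Xi(\cdot,\vs)+\frac\rho2\|\cdot-z\|^2$. For $\vs'\in\cS_\mu^+$,
\[
\la q(x)-\vs,\vs'-\vs\ra=-\tfrac12\la G(\vs')+\mu I,Z\ra\le0,
\]
so $\vs$ maximizes $\Xi(x,\cdot)$ on $\cS_\mu^+$. Hence $(x,\vs)$ is a saddle point of the perturbed function. The dual function in Algorithm \ref{alg} is strictly concave, so $\vs$ is its only maximizer. \qed

When $\rho\to0$ and $\mu/\rho\to\theta$, we shall compare (\ref{step}) with
\begin{equation}
\min\big\{\theta(\tr X-\|x\|^2)+\|x-z\|^2\;\big|\;q[x,X]=0,\ X\succeq xx^T\big\}. \label{lim}
\end{equation}
If $(x,X)$ is feasible in (\ref{lim}), then $(x,0)$ solves $(\mathcal{SP})$. Indeed, $\Xi(\cdot,0)=0$, and $\la\vs,q(x)\ra=-\frac12\la G(\vs),X-xx^T\ra\le0$ on $\cS_0^+$.

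\begin{example}{\em
For $n=2$, a canonical transformation of $P_{1/2}$ is
\[
q(x)=\Big(x_1-\tfrac45x_2^2,\;\;x_2+\tfrac45x_1x_2,\;\;\tfrac12x_1^2-\tfrac35x_2^2,\;\;\tfrac{\sqrt{24}}5x_1x_2\Big).
\]
The feasible points of (\ref{lim}) are $x=(x_1,0)$, $X=\diag(\frac32x_1,\frac54x_1)$, with $0\le x_1\le\frac32$. On this segment, $\tr X-\|x\|^2=\frac{11}4x_1-x_1^2$. This function has a second strict local minimizer at $x_1=\frac32$, although $P_{1/2}$ is strongly convex.}
\end{example}

We shall replace this segment by a truncated cone with its apex at the solution. On the base of the cone, the least value of $\tr X-\|x\|^2$ will follow a prescribed polynomial.

\section{Prescribing the saddle-point problem}

\subsection{Polynomials as semi-definite value functions}

A polynomial $g$ on $\R^p$ is \emph{computed with $M$ squarings} if there are affine functions $\phi_1,\dots,\phi_{M+1}$ such that the recursion
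\begin{equation}
\zeta_i=\phi_i(t,\sigma_1,\dots,\sigma_{i-1}),\qquad\sigma_i=\zeta_i^2\qquad(1\le i\le M) \label{rec}
\end{equation}
gives $g(t)=\phi_{M+1}(t,\sigma)$. Let $D=\{v\in\R^p\mid\|v\|\le2\}$. The norm $\|\cdot\|_{C^2}$ is the maximum over $D$ of the absolute value, the norm of the gradient and the operator norm of the Hessian.

\begin{proposition}\label{circuit}
Let $g$ be computed with $M\le\lfloor(K-1)^2/4\rfloor$ squarings, and let $\nu>0$. There are $\eta>0$ and a smooth function $\tilde g$ on $D$ with $\|\tilde g-g\|_{C^2}\le\nu$ and $\|\eta\tilde g\|_{C^2}\le1$ for which the following holds. Put
\[
H(v)=\|v\|^2+\eta\tilde g(v)+12p+1.
\]
There are a linear subspace $\cG\subset\Sym^{4K+3p+5}$ and a linear map $\Gamma\mapsto(\lambda,u,r)$ from $\cG$ to $\R\times\R^p\times\R$ such that:
\begin{description}
\item[1)] if $\Gamma\in\cG$ and $\Gamma\succeq0$, then $\lambda\ge0$, and $u=\lambda v$, $r\ge\lambda H(v)$ for some $v\in D$;
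\item[2)] there is a bounded family $\{\Gamma_v\}_{v\in D}\subset\cG$ with $\Gamma_v\succeq0$ and $(\lambda,u,r)=(1,v,H(v))$.
\end{description}
\end{proposition}
Proof. We proceed in four steps.

\emph{Step 1. One matrix product performs all the squarings.} There are $\lfloor(K-1)^2/4\rfloor$ pairs $1\le a<b\le K$ with $a+b$ even. List $M$ of them as $(a_i,b_i)$, with $b_i-a_i$ nondecreasing, and put $c_i=(a_i+b_i)/2$. Let $E_{ab}$ be the matrix units of order $K$. For small $\delta>0$, define
\[
\delta_i=\delta^{3^i}\quad(1\le i\le M+1),\qquad N_i=E_{a_ic_i}+E_{b_ic_i},\qquad Y=\sum_{i=1}^M\delta_i\zeta_iN_i.
\]
For $j>i$, the ratio $\delta_j/\delta_i^2$ is a positive integer power of $\delta$. A position $(a,c)$ can belong only to the pair with midpoint $c$ and half-width $|a-c|$, so the $N_i$ have disjoint supports.

Consider $(YY^T)_{a_ib_i}=\sum_cY_{a_ic}Y_{b_ic}$. The term $c=c_i$ is $\delta_i^2\zeta_i^2$. If $c\ne c_i$, one of $|a_i-c|$ and $|b_i-c|$ exceeds $(b_i-a_i)/2$. The corresponding factor is then zero or $\delta_j\zeta_j$ with $j>i$. Therefore
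\begin{equation}
(YY^T)_{a_ib_i}/\delta_i^2=\zeta_i^2+\delta\,e_i(\zeta,\delta) \label{sq}
\end{equation}
for some polynomials $e_i$.

For $W\in\Sym^K$, put $\sigma_i=W_{a_ib_i}/\delta_i^2$, and define $\zeta$ by the first formula in (\ref{rec}). Then $Y$ is affine in $(t,W)$, and $W\succeq YY^T$ is a linear matrix inequality of order $2K$.

At $\delta=0$, the system $\sigma_i=\zeta_i^2+\delta e_i(\zeta,\delta)$ is (\ref{rec}), and its Jacobian in $\sigma$ is triangular with unit diagonal. By the implicit function theorem and compactness, it has a solution $\sigma(t,\delta)$ that is smooth for $\|t\|\le3$ and $\delta$ near $0$. At this solution, put
\[
W(t)=YY^T,\qquad\Phi(t,\delta)=\tr YY^T,\qquad\hat g(t,\delta)=\phi_{M+1}(t,\sigma(t,\delta)).
\]
By (\ref{sq}), the matrix $W(t)$ has the coordinates $\sigma(t,\delta)$, so it satisfies the inequality. The functions $\Phi$ and $\hat g$ are smooth, with $\Phi(\cdot,0)=0$ and $\hat g(\cdot,0)=g$.

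\emph{Step 2. The matrix $W(t)$ is optimal.} We claim that for small $\delta>0$, all $\|t\|\le3$ and all $0\le\eta\le\delta_{M+1}$,
\begin{equation}
\min_W\{\tr W+\eta\phi_{M+1}(t,\sigma)\mid W\succeq YY^T\}=\Phi(t,\delta)+\eta\hat g(t,\delta). \label{val}
\end{equation}
Take a multiplier $\Psi=I+\frac12\sum_i\pi_i(E_{a_ib_i}+E_{b_ia_i})$. The Lagrangian is
\[
\tr W+\eta\phi_{M+1}+\la\Psi,YY^T-W\ra=\eta\phi_{M+1}+\la\Psi,YY^T\ra-\sum_i\pi_i\delta_i^2\sigma_i.
\]
It depends on $W$ only through $\sigma$. It is stationary at $W(t)$ if
\[
\pi_i=\frac{\eta}{\delta_i^2}\frac{\partial\phi_{M+1}}{\partial\sigma_i}
+2\sum_{j=i+1}^M\frac{\delta_j}{\delta_i^2}\frac{\partial\phi_j}{\partial\sigma_i}\la\Psi Y,N_j\ra\qquad(1\le i\le M).
\]
The right side is affine in $\pi$, and all its coefficients are $O(\delta)$, uniformly in $t$ and $\eta$. So there is a solution $\pi=O(\delta)$, for which $\Psi\succ0$. The Lagrangian is then convex in $W$ and is minimized at $W(t)$. It is at most the objective at every feasible $W$, with equality at $W(t)$. This proves (\ref{val}).

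\emph{Step 3. Removing $\Phi$.} The term $\Phi$ may be much larger than $\eta\hat g$, so it has to be cancelled. For $u\in D$, let
\begin{equation}
F_\eta(u)=\min_{t,W}\{\|t-u\|^2+\tr W+\eta\phi_{M+1}(t,\sigma)\mid W\succeq YY^T\}. \label{env}
\end{equation}
The equation $2(t-u)+\nabla_t\Phi+\eta\nabla_t\hat g=0$ has a smooth solution $t(u,\eta,\delta)$ for $u\in D$ and $(\eta,\delta)$ near zero, with $t(u,0,0)=u$. Since (\ref{env}) is a convex program, (\ref{val}) shows that this $t$, together with $W(t)$, solves it. Hence $\partial_\eta F_\eta(u)=\hat g(t(u,\eta,\delta),\delta)$. Now take $\eta=\delta_{M+1}$ and
\[
\tilde g(u)=\frac{F_\eta(u)-F_0(u)}{\eta}=\int_0^1\hat g\big(t(u,s\eta,\delta),\delta\big)\,ds.
\]
As $\delta\to0$, we have $\eta\to0$ and $\|\tilde g-g\|_{C^2}\to0$. Fix $\delta$ so small that the two required bounds hold. Then
\begin{equation}
H(u)=F_\eta(u)+\big(\|u\|^2-F_0(u)\big)+12p+1. \label{moreau}
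\end{equation}

\emph{Step 4. The subspace.} The middle term of (\ref{moreau}) is
\[
\max_{t,\tau,W}\{2\la u,t\ra-\tau-\tr W\mid\tau\ge\|t\|^2,\ W\succeq YY^T\}.
\]
The constraints form an inequality $\mathcal L(t,\tau,W)\succeq0$ of order $2K+p+1$ that does not involve $u$. It holds strictly at $t=0$, $\tau=1$ and $W$ a large multiple of $I$. A strictly feasible SDP with finite value has a dual that attains the same value \cite{BN}. Thus, for $u\in D$,
\[
\|u\|^2-F_0(u)=\min\{\la\mathcal L(0),S\ra\mid S\succeq0,\ (S,u)\in\mathcal D\},
\]
where $\mathcal D$ is the affine space given by the dual equations. The inner product of an optimal $S$ with the above positive definite value of $\mathcal L$ is the optimality gap of that point. This gap is bounded on $D$, so the optimal matrices $S$ are uniformly bounded.

Let $u,r,t,\tau,W,S$ vary subject only to $(S,u)\in\mathcal D$. The matrices
\begin{gather*}
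\diag\left(\begin{bmatrix}2&u^T\\u&2I\end{bmatrix},\ r,\ \begin{bmatrix}\tau&(t-u)^T\\t-u&I\end{bmatrix},\ \begin{bmatrix}I&Y^T\\Y&W\end{bmatrix},\ S,\ r-r_0\right),\\
r_0=\tau+\tr W+\eta\phi_{M+1}(t,\sigma)+\la\mathcal L(0),S\ra+12p+1,
\end{gather*}
have order $4K+3p+5$ and form an affine space. By (\ref{moreau}), its positive semi-definite members satisfy $u\in D$ and $r\ge H(u)$. Equality is attained for all $u\in D$ by a bounded family.

Let $\cG$ be the linear span of this affine space. Put $\lambda=\Gamma_{11}/2$, and read $u$ and $r$ from the first two blocks. The affine space is the section $\lambda=1$, which proves 2), and also 1) for $\lambda>0$. If $\Gamma\succeq0$ and $\lambda=0$, the first two blocks give $u=0$ and $r\ge0$. \qed

\subsection{Canonical transformations of $P_\eps$}

We now realize such a subspace without changing the function $P_\eps$. Split the variables into four blocks, $x=(w,y^1,y^2,y^3)\in\R^d\times\R^\ell\times\R^\ell\times\R^\ell$, so that $x_1=w_1$.

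\begin{proposition}\label{embed}
Let $\eps,\kappa\in(0,1)$. Let $\cU\subset\Sym^\ell$ be a subspace, and let $w:\cU\to\R^d$ and $X_0:\cU\to\Sym^d$ be linear maps with
\begin{equation}
\tr X_0(U)-\eps X_0(U)_{11}=3\kappa\tr U\qquad\forall\,U\in\cU. \label{bal}
\end{equation}
Put $x(U)=(w(U),0,0,0)$ and $X(U)=\diag(X_0(U),U,U,U)$. Then there are $L>0$ and a canonical transformation $q$ of $P_\eps$ such that
\[
\{(x,X)\mid q[x,X]=0\}=\{(Lx(U),L^2X(U))\mid U\in\cU\}.
\]
\end{proposition}
Proof. Let $\cH$ be the space of quadratic forms $\la x,Ax\ra$ with $\la A,X(U)\ra=0$ for all $U\in\cU$. A \emph{cross product} is a product of two variables from different blocks. The space $\cH$ contains all cross products and all differences $f(y^i)-f(y^j)$ of a quadratic form $f$ on $\R^\ell$. Linear functionals on $\cU$ extend to $\Sym^\ell$, so we also have:
\begin{description}
\item[$(*)$] for every quadratic form $f$ on $\R^n$ and every $j\in\{1,2,3\}$, there is a quadratic form $f^j$ in $y^j$ alone with $f-f^j\in\cH$.
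\end{description}
Put $s=\|w\|^2-\eps w_1^2$, $t_j=\|y^j\|^2$, $t=t_1+t_2+t_3$ and $Q=(s+t)^2$. Then $2P_\eps=\|x\|^2+Q$, and $s-\kappa t\in\cH$ by (\ref{bal}). Let $\Sigma$ be the cone of sums of squares of elements of $\cH$.

\emph{Step 1. $Q$ is an interior point of $\Sigma$ in the space of all quartic forms.} We have
\begin{equation}
Q=(s-\kappa t)^2+2(1+\kappa)st+(1-\kappa^2)\sum_{i<j}\Big(\tfrac12(t_i-t_j)^2+3t_it_j\Big). \label{sos}
\end{equation}
The forms $st$ and $t_it_j$ are positive combinations of squares of cross products, and every cross product occurs. So $Q\in\Sigma$.

Suppose that $Q$ is not interior. Then some linear functional $E\ne0$ on quartic forms satisfies $E\ge0$ on $\Sigma$ and $E(Q)=0$. Call $h\in\cH$ \emph{null} if $E(h^2)=0$. By the Cauchy--Schwarz inequality, a null $h$ satisfies $E(hh')=0$ for all $h'\in\cH$. By (\ref{sos}), all cross products and all $t_i-t_j$ are null.

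A quartic monomial that involves at least two blocks has the form $cf$, with $c$ a cross product. Choose a block $y^j$ that $c$ does not involve. By $(*)$, $E(cf)=E(cf^j)$. This is zero, because $cf^j$ is a combination of products of two cross products. Hence $E$ vanishes on all these monomials.

For $\{i,j,l\}=\{1,2,3\}$, it follows that $E(t_i^2)=E((t_i-t_j)(t_i-t_l))=0$. Therefore
\[
\sum_{a,b}E\big((y^i_ay^i_b-y^j_ay^j_b)^2\big)=E(t_i^2)+E(t_j^2)=0,
\]
and every $f(y^i)-f(y^j)$ is null. For quadratic forms $f,f'$ on $\R^\ell$, this gives
\[
E\big(f(y^i)f'(y^i)\big)=E\big((f(y^i)-f(y^j))(f'(y^i)-f'(y^l))\big)=0.
\]

Only monomials in $w$ remain. For a quadratic form $f$ in $w$, we now have $E(f^2)=E((f-f^1)^2)\ge0$. Also $E(s^2)=E(Q)=0$, and $s^2$ is a positive combination of all $(w_aw_b)^2$. By Cauchy--Schwarz again, $E$ vanishes on quartics in $w$. Thus $E=0$, a contradiction.

\emph{Step 2. Every cubic form equals $\sum_ax_ah_a$ with $h_a\in\cH$.} For a cubic monomial $x_af$, choose a block $y^j$ not containing $x_a$, and write $x_af=x_a(f-f^j)+x_af^j$. Each monomial of the last term is a variable times a cross product.

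\emph{Step 3. The mapping $q$.} Each coordinate of $x(U)$ is linear in $U$. So there are quadratic forms $B_a$ such that $(x_a+B_a)[x(U),X(U)]=0$ on $\cU$. Adding elements of $\cH$ to the $B_a$ preserves this property. By Step 2, we may therefore assume $\sum_ax_aB_a=0$, and then
\[
\sum_a(x_a+B_a)^2=\|x\|^2+\sum_aB_a^2.
\]
Let $\{h_i\}$ be a basis of $\cH$. By Step 1, for large $L$ there are $h'_j\in\cH$ with
\[
L^2Q-\sum_aB_a^2-\sum_ih_i^2=\sum_j(h'_j)^2.
\]
Let $\hat q$ list all $x_a+B_a$, $h_i$ and $h'_j$. Then $\|\hat q\|^2=\|x\|^2+L^2Q$. In $\hat q[x,X]=0$, the equations from $\cH$ say that $X=X(U)$ for some $U\in\cU$, and the others then say that $x=x(U)$. The mapping $q(x)=L\hat q(x/L)$ has the required properties. \qed

\section{Quadratic perturbation method}

\subsection{An upper bound for all instances}

\begin{theorem}\label{upper}
For every mapping $q$ in (\ref{P}) and all $0<\mu<\rho$, the map $T_{\rho,\mu}$ has at most $3^{n(n+3)/2}$ pairwise disjoint traps. Hence Algorithm \ref{alg} has at most $3^{n(n+3)/2}$ attractors.
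\end{theorem}
Proof. Every $Z\succeq0$ equals $CC^T$ with $C$ lower triangular. Consider
\[
\Pi(x,C)=\tfrac12\|q(x)+\cA(CC^T)\|^2+\frac\mu2\tr CC^T,
\]
a polynomial of degree at most four in $n(n+3)/2$ variables. Let $B$ be a trap. The minimizers of $\Pi$ subject to $x\in B$ form a nonempty compact set. Let $(x,C)$ be one of them, and put $x'=T_{\rho,\mu}(x)\in\operatorname{int}B$. By Proposition \ref{primal}, some $C'$ satisfies
\[
\Pi(x',C')+\frac\rho2\|x'-x\|^2\le\Pi(x,C).
\]
Hence $x=x'$. So, for large $R$, the minimum of $\Pi$ on $B\times\{\|C\|\le R\}$ is attained only in the interior. This remains true after subtracting a small linear function.

Given $N$ disjoint traps, choose by Sard's theorem a sufficiently small regular value $\xi$ of $\nabla\Pi$. The system $\nabla\Pi=\xi$ then has at least $N$ solutions with nonsingular Jacobian. By B\'ezout's theorem, a square polynomial system has no more such solutions than the product of its degrees. This product is at most $3^{n(n+3)/2}$. \qed

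\begin{remark}
If all $A_i$ are diagonal, $C$ can be taken diagonal, and the bound becomes $9^n$.
\end{remark}

\subsection{The function $P_\eps$ is objective}

\begin{theorem}\label{iso}
Let $q$ be any canonical transformation of $P_0$. If $0<\mu_k<\rho_k$, $\mu_k\le1$ and $\sum_k\mu_k/\rho_k=\infty$, then $x_k\to0$ for every $x_0\in\R^n$.
\end{theorem}
Proof. From $\|q(x)\|^2=\|x\|^2+\|x\|^4$ we get $q(0)=0$ and $\|\cA(vv^T)\|=\|v\|^2$. By spectral decomposition, $\|\cA(Z)\|\le\tr Z$ for $Z\succeq0$.

Let $(x,X)$ solve (\ref{step}) with $\mu\le1$. Put $Z=X-xx^T$, $\vs=q(x)+\cA(Z)$ and $\Delta=\|x\|^2-\tr Z$. The pair $(\tau x,\tau X)$ is feasible for $0\le\tau\le1$. Differentiating the objective at $\tau=1$ gives
\begin{equation}
\rho\la z-x,x\ra\ge\|\vs\|^2-\mu\Delta/2. \label{rad}
\end{equation}
The function $e(s)=\sqrt{s+s^2}-s$ is increasing on $[0,\infty)$, with values in $[0,\frac12)$. Write $e=e(\|x\|^2)$. The triangle inequality gives $\|\vs\|\ge e+\Delta$.

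If $\Delta\le-e/2$, the right side of (\ref{rad}) is at least $\mu e/4\ge\mu e^2/8$. Suppose that $\Delta>-e/2$, so that $\|\vs\|\ge e/2$. We also have $\|\vs\|^2\ge\Delta$: if $\Delta>0$, then $\Delta\le\|x\|^2$ gives $\|\vs\|\ge e(\Delta)+\Delta\ge\sqrt\Delta$. The right side of (\ref{rad}) is then at least $\|\vs\|^2/2\ge\mu e^2/8$. Since $\|z\|^2-\|x\|^2\ge2\la z-x,x\ra$, both cases give
\[
\|x_k\|^2-\|x_{k+1}\|^2\ge\frac{\mu_k}{4\rho_k}\,e(\|x_{k+1}\|^2)^2.
\]
Thus $\|x_k\|$ is nonincreasing. A positive limit would contradict $\sum_k\mu_k/\rho_k=\infty$. \qed

\subsection{The function $P_\eps$ is not objective}

For $\eps>0$, Algorithm \ref{alg} can imitate the proximal point method for an arbitrary polynomial. The dimension needed grows only as the square root of the number of squarings.

\begin{theorem}\label{sim}
Let $\eps,\theta_0\in(0,1)$ and $\nu>0$. Let $g$ be a polynomial on $\R^p$ computed with $M\le\lfloor(K-1)^2/4\rfloor$ squarings, and let $n\ge12K+10p+19$. Take $\eta$ and $\tilde g$ from Proposition \ref{circuit}, and put
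\[
\beta=\frac{\theta_0\eps}{20p},\qquad S_\theta(u)=\arg\min_{v\in D}\{\theta\eta\tilde g(v)+\|v-u\|^2\}\quad(\theta_0\le\theta\le1).
\]
Then there are $L>0$ and a canonical transformation of $P_\eps$ on $\R^n$ such that, for $z=L(\lambda_0,\beta u,z')\in\R\times\R^p\times\R^{n-p-1}$,
\[
\lim_{\rho\to0}T_{\rho,\theta\rho}(z)=L\big(1,\beta S_\theta(u),0\big),
\]
uniformly for $\theta_0\le\theta<1$, $|\lambda_0-1|\le\beta$, $u\in D$ and $\|z'\|_\infty\le\beta$.
\end{theorem}
Proof. Since $\|\eta\tilde g\|_{C^2}\le1$, the point $S_\theta(u)$ is unique and continuous in $(\theta,u)$. Moreover, $12p\le H\le12p+6$ on $D$.

\emph{Step 1. The canonical transformation.} Put
\[
\kappa=1-\frac\eps2,\qquad\alpha=1+\frac{1-\eps}\kappa\le2-\frac\eps2,\qquad\ell=4K+3p+6,\qquad d=n-3\ell\ge p+1.
\]
For $\Gamma\in\cG$ with coordinates $(\lambda,u,r)$, put $r'=r/(1+1/\kappa)$ and define
\begin{gather*}
w=(\lambda,\beta u,0)\in\R^d,\qquad
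X_0=\begin{bmatrix}\lambda&\beta u^T&0\\\beta u&(\beta^2r'/p)I_p&0\\0&0&0\end{bmatrix}\in\Sym^d,\\
U=\diag\Big(\chi\Gamma,\ \frac{(1-\eps)\lambda+\beta^2r'}{3\kappa}-\chi\tr\Gamma\Big)\in\Sym^\ell.
\end{gather*}
Here $\chi>0$ is so small that $\chi\tr\Gamma_v\le(1-\eps)/3$ for all $v\in D$. The map $\Gamma\mapsto U$ is linear and injective. So $w$ and $X_0$ are linear functions on its image $\cU$, and (\ref{bal}) holds. Take $q$ and $L$ from Proposition \ref{embed}. Note that
\[
\tr X(U)=\tr X_0+3\tr U=\alpha\lambda+\beta^2r.
\]

\emph{Step 2. The feasible set of (\ref{lim}).} The inequality $X(U)\succeq x(U)x(U)^T$ means that $U\succeq0$ and $X_0\succeq ww^T$. It implies $\Gamma\succeq0$ and $\lambda\ge\lambda^2$. By Proposition \ref{circuit}, for some $v\in D$,
\begin{equation}
0\le\lambda\le1,\qquad x(U)=(\lambda,\beta\lambda v,0),\qquad\tr X(U)\ge\alpha\lambda+\beta^2\lambda H(v). \label{cone}
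\end{equation}
Conversely, let $v\in D$ and $\Gamma=\Gamma_v$. Then $U\succeq0$ by the choice of $\chi$. Also $X_0\succeq ww^T$, because $r'/p\ge H(v)/(3p)\ge4\ge\|v\|^2$. Multiplication of $\Gamma_v$ by $\lambda\in[0,1]$ preserves both inequalities. So every $(\lambda,v)\in[0,1]\times D$ occurs, with equality in the last relation of (\ref{cone}).

\emph{Step 3. The solution of (\ref{lim}).} Let $\theta_0\le\theta\le1$ and $z=L(\lambda_0,\beta u,z')$ be as in the statement. Up to the factor $L^2$ and an additive constant, (\ref{lim}) is the minimization over $[0,1]\times D$ of
\[
J(\lambda,v)=\theta\big(\alpha\lambda+\beta^2\lambda H(v)-\lambda^2-\beta^2\lambda^2\|v\|^2\big)+(\lambda-\lambda_0)^2+\beta^2\|\lambda v-u\|^2.
\]
On this set,
\begin{align*}
\partial_\lambda J&\le\theta\alpha+2(1-\theta)\lambda-2\lambda_0+\beta^2(H(v)+16)\\
&\le-\theta_0\eps/2+2\beta+(12p+22)\beta^2<0.
\end{align*}
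So $\lambda=1$ at every minimizer. Furthermore,
\[
J(1,v)=\beta^2\big(\theta\eta\tilde g(v)+\|v-u\|^2\big)+\text{const}.
\]
Thus every solution of (\ref{lim}) has $x=L(1,\beta S_\theta(u),0)$.

\emph{Step 4. Uniform convergence.} Take any sequences $\rho^{(j)}\to0$, $\theta^{(j)}\to\theta\in[\theta_0,1]$ and $z^{(j)}\to z$ within the stated ranges. After multiplication by $2/\rho^{(j)}$, the objective of (\ref{step}) is
\[
\|q[x,X]\|^2/\rho^{(j)}+\theta^{(j)}(\tr X-\|x\|^2)+\|x-z^{(j)}\|^2.
\]
Comparison with $(x,X)=(0,0)$ shows that the minimizers are bounded and that $q[x,X]\to0$ along them. Their limit points are therefore feasible in (\ref{lim}). Comparison with an arbitrary feasible point of (\ref{lim}) shows that they solve it. By Step 3, the steps converge to $L(1,\beta S_\theta(u),0)$. Compactness and the continuity of $S_\theta(u)$ give uniformity. \qed

\section{Application to random initial conditions}

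We apply Theorem \ref{sim} to a Chebyshev polynomial. This gives the lower bound, with basins of attraction that fill almost all of a cube.

\begin{theorem}\label{lower}
Let $\eps,\theta_0\in(0,1)$ and $n\ge65$. Put $\beta=\theta_0\eps/20$ and
\[
K=\Big\lfloor\frac{n-29}{12}\Big\rfloor,\qquad M=\Big\lfloor\frac{(K-1)^2}4\Big\rfloor,\qquad N=2^{M-1}=2^{n^2/576-O(n)}.
\]
There are a canonical transformation of $P_\eps$, numbers $L,\bar\rho>0$, and pairwise disjoint boxes $B_1,\dots,B_N$ in the cube
\[
\cQ=L\big((1,0,\dots,0)+[-\beta,\beta]^n\big)
\]
with the following properties.
\begin{description}
\item[1)] The sets $\cQ,B_1,\dots,B_N$ are traps for $T_{\rho,\mu}$ whenever $\theta_0\rho\le\mu<\rho\le\bar\rho$. With such parameters, no sequence started in $\cQ$ approaches the solution $0$.
\item[2)] Under Assumption \ref{A} with these $\theta_0$ and $\bar\rho$, each $B_j$ contains an attractor $\bar x^j$. For every $x_0\in B_j$, the sequence $(x_k,\vs_k)$ converges to $(\bar x^j,0)$, which solves $(\mathcal{SP})$.
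\item[3)] Under the same assumption, let $x_0$ be uniform in $\cQ$. Then $x_k$ converges to one of the $\bar x^j$ with probability at least $1-1/N$, and no point is the limit with probability above $2/N$.
\end{description}
\end{theorem}
Proof. Take $p=1$ and the recursion $\zeta_1=t$, $\zeta_{i+1}=2\zeta_i^2-1$. With $M$ squarings it computes the polynomial $g$ with $g(\cos\varphi)=\cos(2^M\varphi)$. The points $\cos(j\pi/N)$, $0\le j\le N$, cut $[-1,1]$ into $N$ open intervals of length at most $\pi/N$. Each contains exactly one critical point of $g$, a non-degenerate minimizer.

In the $j$th interval, choose a compact interval $I_j$ with that minimizer in its interior, so that $\sum_j|I_j|\ge2-2/(3N)$. Apply Theorem \ref{sim} with $\nu$ small enough for the following two properties. First, $\tilde g'(-1)<0<\tilde g'(1)$. Second, $\tilde g'$ has exactly one zero $\bar u_j$ in $I_j$, which is interior, and changes sign there from negative to positive. Define
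\[
B_j=\{L(\lambda_0,\beta u,z')\mid|\lambda_0-1|\le\beta,\ u\in I_j,\ \|z'\|_\infty\le\beta\},\qquad\bar x^j=L(1,\beta\bar u_j,0).
\]

1). For $\theta_0\le\theta\le1$, the function $v\mapsto v+\theta\eta\tilde g'(v)/2$ is strictly increasing on $D$, and $S_\theta$ is its inverse on its range. The signs of $\tilde g'$ show that $S_\theta$ maps $[-1,1]$ into $(-1,1)$. They also show that $S_\theta(\bar u_j)=\bar u_j$, and that $S_\theta(u)$ lies strictly between $u$ and $\bar u_j$ for all other $u\in I_j$. By compactness, the limit maps of Theorem \ref{sim} send $\cQ$ and each $B_j$ into fixed compact subsets of their interiors. Uniform convergence gives $\bar\rho$.

2). Let $x_0\in B_j$, and let $u_k\in I_j$ be the $u$-coordinate of $x_k$. With $\theta_k=\mu_k/\rho_k$, Theorem \ref{sim} gives
\[
x_{k+1}=L(1,\beta S_{\theta_k}(u_k),0)+o(1).
\]
Put $R=\limsup_k|u_k-\bar u_j|$. Choose a subsequence along which $|u_{k+1}-\bar u_j|\to R$, $u_k\to u$ and $\theta_k\to\theta$. Then $|S_\theta(u)-\bar u_j|=R\ge|u-\bar u_j|$. This forces $u=\bar u_j$ and $R=0$, so $x_k\to\bar x^j$.

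Comparison with $(0,0)$ in (\ref{step}) gives $\|\vs_{k+1}\|^2\le\rho_k\|x_k\|^2\to0$. Finally, $\bar x^j$ is the first component of a feasible pair of (\ref{lim}), so $(\bar x^j,0)$ solves $(\mathcal{SP})$.

3). The box $B_j$ has probability $|I_j|/2\le\pi/(2N)$. The complement of all the boxes has probability at most $1/(3N)$. Both claims follow, since $\pi/2+1/3<2$. \qed

\begin{corollary}
Fix any parameter sequences satisfying Assumption \ref{A}. The largest number of attractors of Algorithm \ref{alg} over all instances (\ref{P}) in $\R^n$ lies between $2^{n^2/576-O(n)}$ and $3^{n(n+3)/2}$. The same holds if $P$ must be strongly convex with optimal value zero.
\end{corollary}
Proof. The upper bound is Theorem \ref{upper}. By (\ref{step}), replacing $(q,\rho,\mu)$ by $(\sqrt\gamma\,q,\gamma\rho,\gamma\mu)$ does not change the primal step. So Theorem \ref{lower} holds for $\gamma P_\eps$ with $\gamma\bar\rho$ in place of $\bar\rho$. Take $\gamma$ large. \qed

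\begin{remark}
For a large multiple of $P_\eps$ and $\theta_0=0.1$, all of Theorem \ref{lower} applies to the choice $\rho_k=1/k$, $\mu_k=0.1\rho_k$ of \cite{WLG}. Part 1) also applies to their constant choice $\rho_k=0.1$.
\end{remark}

\begin{remark}
For $p=1$, the dimension $O(\sqrt M)$ in Theorem \ref{sim} has the optimal order. Indeed, the conclusion of that theorem produces $2^{M-1}$ disjoint traps, and Theorem \ref{upper} then forces $n=\Omega(\sqrt M)$.
\end{remark}

\section{Conclusion}

Under Assumption \ref{A}, the canonical primal-dual method has $2^{\Theta(n^2)}$ attractors in the worst case on quadratic least squares problems. Convergence to a saddle point therefore cannot be improved to convergence to a solution, or to one of $2^{o(n^2)}$ candidates, even for strongly convex problems with zero residual. In the family $P_\eps$, with small parameters, the choice of the canonical transformation is harmless at $\eps=0$ and can produce this worst case at every $\eps\in(0,1)$.

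The canonical transformations are chosen adversarially. They are built from numbers of very different magnitudes, and we give no bounds on $L$ or $1/\bar\rho$. The results do not address the random instances tested in \cite{WLG}. The gradient refinement in their second algorithm does solve our examples, since $P_\eps$ is strongly convex. The best constant in the exponent, between $1/576$ and $\frac12\log_23$, is not determined here.

\end{document}
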